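# Kohonen Motor Maps for Redundant Arms: Continuum Limit, Synergies and Diverging Torques

Claude

*Autonomous unpublished manuscript*

**Abstract:** An arm with more actuators than hand coordinates can launch the same movement with many different torque pulses. We ask which of them is chosen by the extended Kohonen algorithm of Ritter and Schulten. We fix the sensory map on a regular grid, use constant gains, a finite neighborhood and no motor noise, and start from a network that is already accurate. As the grid is refined, the stochastic algorithm converges to a nonlinear diffusion equation, for as long as the solution stays bounded. In this limit all units come to use one common torque subspace (a synergy) if the dynamics varies little over the workspace, or if the task is scalar and a positivity condition holds. If the null space of the arm is constant, one eigenvalue decides between this outcome and, for generic initial states, exponential growth of the torques while the hand movements stay accurate. For a planar arm whose postures differ only in the shoulder angle, the transition occurs at an explicit angular range, which is close to half a turn for weak cooperation.

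## 1. Introduction

Limbs have more joints and muscles than their tasks require. How a motor system chooses among equivalent commands is Bernstein's problem [2]. One common answer is that it minimizes a cost. Another is that it combines a few fixed command patterns, called synergies [3].

Ritter and Schulten [1] proposed a network that learns ballistic movements from its own trials. Each unit of a Kohonen map stores a matrix converting desired velocities into torques, and shares its corrections with its neighbors. Their analysis assumes that the correct matrix is unique and the same for all units. They explicitly left redundant arms for later work.

Simulations of a related positioning network later indicated that cooperation resolves redundancy in favor of smooth movements [4,5]. Sanger [6] showed that learning from one's own commands can stall for lack of suitable examples. Rolf and Steil [7] analysed a single redundant linear system and proved that exploratory noise leads to the least-squares inverse. We know of no theorem saying what a cooperating network selects when the dynamics is both redundant and configuration dependent.

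We derive the law of this selection from the stochastic algorithm itself, without letting the gains tend to zero (Theorem 1). The law can produce synergies although no cost is prescribed (Theorems 2 and 3). It can also drive the torques to infinity (Theorems 3 and 4). Thus the cooperation that stabilizes the network of [1] can destabilize a redundant one.

For linear random averaging, the continuum limit is the heat equation, see Sau [8]. Here a product of two fluctuating quantities survives in the limit. The usual methods for such terms rely on known invariant measures [9], which we lack. We use instead an equation for two-point correlations, an idea familiar from linear smoothing processes [10]. Exceptional units are controlled by De Giorgi's iteration; for its use with stochastic equations see [11].

## 2. Model and algorithm

Postures are labeled by $x\in\Omega=[0,1]^d$. A pulse $\tau\in\mathbb R^k$ produces the hand velocity $v=G(x)\tau\in\mathbb R^n$. Here $k>n$, and $G$ is of class $C^2$ and has rank $n$.

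There are $N=L^d$ units $y\in\{1,\dots,L\}^d$. As in Section 5 of [1], the sensory map is already formed. We take it to divide $\Omega$ into cubes of side $1/L$. Let $G_y$ be the value of $G$ at the center of cube $y$. Unit $y$ stores a $k\times n$ matrix $A_y$. A trial has the following steps.

o) Draw $x$ uniformly from $\Omega$ and select the unit $j$ whose cube contains it.

i) Draw an independent desired velocity $u$, apply $\tau=A_ju$, and observe $v=G(x)\tau$.

ii) Form the improved estimate
$$A^*=A_j+\epsilon(\tau-A_jv)v^T=A_j\big(I+\epsilon(u-v)v^T\big).\tag{1}$$

iii) Replace each $A_y$ by
$$A_y'=A_y+h(j-y)(A^*-A_y).\tag{2}$$

We assume $\epsilon>0$, $\epsilon|u|^2\le1$ and $\epsilon\,\mathbb E\,uu^T=\kappa I$ with $\kappa>0$. Then $\kappa\le1$. The function $h:\mathbb Z^d\to[0,1]$ has finite support and is invariant under permutations and sign changes of the coordinates. It is positive at nearest neighbors of $0$ and is less than $1$ away from $0$. None of these data depends on $L$. Put
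$$\bar h=\sum_sh(s),\qquad D=\tfrac12\sum_sh(s)s_1^2 .$$
Trials occur at Poisson times, each unit being selected at rate $L^2/D$.

We identify lattice functions with step functions on $\Omega$, so that $\int f=N^{-1}\sum_yf_y$. Matrix norms are Euclidean. The initial state satisfies
$$|A_y(0)|\le K,\qquad |G_yA_y(0)-I|\le K/L,\qquad A(0)\rightharpoonup X_0\ \text{ weakly in }L^2(\Omega),\tag{3}$$
with $K$ fixed and $X_0$ Lipschitz. So the network is already accurate, but its torques may differ by order one between neighbors.

## 3. Behavior of the Model

By (1), error correction cannot enlarge the range of $A_j$ (compare [6,7]). Any choice between ranges must therefore come from cooperation. For a field $X(x,t)$ with $GX=I$ put
$$\Gamma_i=(\partial_iG)X,\qquad T_i=\partial_iX+X\Gamma_i=(I-XG)\,\partial_iX .$$
The matrix $T_i$ measures how the range of $X$ turns in direction $i$. Summing over repeated spatial indices, the limit equation is
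$$\partial_tX=\partial_iT_i+X(\partial_iG)T_i-(2\beta-1)\,T_i\Gamma_i ,\tag{4}$$
with the normal component of $T$ vanishing on $\partial\Omega$. A *solution* on $[0,t_1]$ is a bounded $X\in L^2(0,t_1;H^1)$, weakly continuous in time, which satisfies $GX=I$ and the weak form of (4).

To define $\beta$, write $a=h(s)$ and $a'=h(s-r)$, and set
$$(\mathcal Kf)(r)=\sum_s\Big\{(1-a)\big[(1-a')f(r)+a'f(s)\big]+(1-\kappa)a\big[(1-a')f(r-s)+a'f(0)\big]-f(r)\Big\}.\tag{5}$$
Since $\mathcal K1=-\kappa\bar h$, this generates a random walk on $\mathbb Z^d$ with bounded steps and rates, killed at the constant rate $\kappa\bar h$. Let $\omega(r)$ be the probability that the walk started at $0$ is killed at $r$. Then
$$\rho_{il}(r)=\sum_sh(s)h(s-r)(s-r)_is_l,\qquad \beta=1-\frac1{2D}\sum_r\omega(r)\rho_{11}(r).\tag{6}$$
By Cauchy–Schwarz, $|\rho_{11}|\le\sum_s h(s)^2s_1^2$. Hence
$$|\beta-1|\le\max_{s\ne0}h(s)<1 .$$
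In general $\beta\neq1$. For example, let $h(0)=1$, let $h=a$ at nearest neighbors, and let $h=0$ elsewhere. Then $\omega(0)=1-O(a)$, so $\beta=1-a+O(a^2)$.

**Theorem 1:** *Under the assumptions of Section 2, Eq. (4) has a unique maximal solution $X$ on $[0,t_*)$ with initial value $X_0$. It is continuous, and $t_*=\infty$ unless $X$ is unbounded. For every $t_1<t_*$, as $L\to\infty$,*
$$\int_0^{t_1}\!\!\int|A-X|^2\to0\quad\text{in probability.}$$
*Moreover, for each $\eta>0$, with probability tending to one all units satisfy $|A_y|\le C$ and $|G_yA_y-I|\le L^{-1+\eta}$ throughout $[0,t_1]$. Here $C$ is independent of $L$.*

Call an $n$-dimensional subspace $U\subset\mathbb R^k$ *admissible* if every $G(x)$ is invertible on $U$. The *synergy* $X_U(x)$ is the right inverse of $G(x)$ with range $U$. It has $T_i=0$, so it is stationary. We say that $X$ *freezes* if $t_*=\infty$ and $X(t)$ converges uniformly and exponentially fast to a synergy.

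**Theorem 2:** *There is $\eta_0>0$, depending only on the dimensions, such that $X$ freezes whenever $\operatorname{Lip}(G)\sup|X_0|\le\eta_0$.*

The least-torque inverse has range $(\ker G(x))^\perp$. If the null space varies with $x$, a solution covered by Theorem 2 therefore abandons this inverse even when started on it.

For scalar tasks no smallness is needed.

**Theorem 3:** *Let $n=1$, and suppose $QX_0>0$ on $\Omega$ for some constant row vector $Q$. Then $X$ either freezes or is unbounded. It freezes if $G(x)X_0(x')>0$ for all $x,x'$. It is unbounded if no admissible subspace exists.*

Next suppose that the null space is constant, so that $G(x)=H(x)Q$ with $H$ invertible and $Q$ constant. On row-vector fields with Neumann boundary conditions define
$$\mathcal Az=\Delta z-2\beta\,\partial_iz\,H^{-1}\partial_iH .\tag{7}$$
Let $\lambda$ be the largest real part in the spectrum of $\mathcal A$ acting modulo constants.

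**Theorem 4:** *If $G=HQ$, then $t_*=\infty$. If $\lambda<0$, every solution freezes. If $\lambda>0$, then*
$$t^{-1}\log\|X(t)\|_{L^2}\to\lambda$$
*for all initial values outside a proper affine subspace.*

Turning the shoulder of a planar arm rotates the hand velocity and leaves the inertia matrix unchanged. If the starting postures differ only in a shoulder angle $\Theta x$, then $d=1$ and $H(x)$ is the rotation by $\Theta x$. This holds for any number of joints.

**Corollary:** *In this case $\lambda=\beta^2\Theta^2-\pi^2$. Solutions freeze for $0\le\Theta<\pi/\beta$ and generically diverge for $\Theta>\pi/\beta$.*

The intuition is as follows. The useful part of the matrices rotates with posture, so averaging shrinks it. Rule (1) restores it by amplifying the whole matrix, including the part in the null space. If that part varies more slowly, it loses less by averaging than it gains by amplification. The hand movements do not reveal this growth.

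## 4. Analysis of the Learning Rule

We separate accuracy from the choice of range by writing
$$M_y=G_yA_y,\qquad B_y=M_y-I,\qquad X_y=A_yM_y^{-1},\qquad q_y=|X_y|^2 .$$
Thus $G_yX_y=I$, and $B_y$ is the error matrix of [1]. The step function with values $X_y$ is denoted by $X^L$.

Fix $t_1$ and a number $R$ bounding all $q_y(0)$. Let $\vartheta$ be the first time that some $q_y>R+3$ or some $|B_y|>L^{-1/2}$, or $t_1$ if that is earlier. All estimates concern large $L$ and trials up to $\vartheta$. Constants $c,C>0$ may depend on the model, on $K$ and $R$, and on an upper bound for $t_1$. We write $\mathcal L$ for the generator and $\iint$ for $\int_0^\vartheta\!\int$.

Let $b_y$ be $1/L$ plus the sum of $|B_z|$ over $z$ near $y$. Let $g_y$ be $1/L$ plus the sum of $|X_z-X_{z'}|$ over nearest neighbors $z,z'$ near $y$. "Near" means within a fixed distance, large enough for the formula at hand. Changing this distance changes the $L^p$ norms of $b$ and $g$ only by bounded factors.

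Define
$$\Gamma_{yj}=L(G_j-G_y)X_j,\qquad T_{yj}=(I-X_yG_y)X_j=X_j-X_y+X_y\Gamma_{yj}/L .\tag{8}$$
For nearby units,
$$T_{yj}=O(g),\qquad T_{yz}+T_{zj}=T_{yj}+O(g/L).\tag{9}$$

Consider a trial of unit $j$. By (1), $A^*=X_jM^*$, where $M^*=G_jA^*=I+B^*$. Put $v_0=M_ju$. Then $v=v_0+(G(x)-G_j)A_ju$. The matrix $G(x)-G_j$ is $O(1/L)$ and has mean $O(L^{-2})$. Hence
$$B^*=B_j(I-\epsilon v_0v_0^T)+O(1/L),\qquad \mathbb EB^*=(1-\kappa)B_j+O(b^2),\tag{10}$$
where the mean is over $x$ and $u$.

Write $h=h(j-y)$. Multiplying (2) by $G_y$, and then by $I-X_yG_y$, gives
$$B_y'=(1-h)B_y+hB^*-h\Gamma_{yj}/L+O(b^2),\tag{11}$$
$$X_y'-X_y=hT_{yj}M^*(M_y')^{-1}=hT_{yj}\Big[I+(1-h)(B^*-B_y)+h\Gamma_{yj}/L+O(b^2)\Big].\tag{12}$$
In particular, $X_j$ itself does not change.

**Lemma 1:** *For each $p\ge2$, $\mathbb E\iint(Lb)^p\le C_p$. For each $\eta>0$, with probability tending to one, $\max_y|B_y|\le L^{-1+\eta}$ on $[0,\vartheta]$.*

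**Proof:** We use the identity underlying Eq. (13) of [1]:
$$|B_j(I-\epsilon v_0v_0^T)|^2=|B_j|^2-\epsilon(2-\epsilon|v_0|^2)|B_jv_0|^2 .$$
Since $M_j$ is close to $I$, this is at most $|B_j|^2$, and its mean is at most $(1-\kappa/4)|B_j|^2$. Also $b^2=O(1/L)$. By (10), (11) and convexity, for every $\delta>0$,
$$\mathbb E|B_y'|^p\le(1+\delta)\big[(1-h)|B_y|^p+h(1-\kappa/4)|B_j|^p\big]+C_{p,\delta}L^{-p}.$$
Sum over the pairs with $h>0$, use the symmetry of $h$, and take $\delta$ small. For $\Phi=\int|B|^p$ this gives
$$\mathcal L\Phi\le L^2(-c\Phi+CL^{-p}).$$
With (3), it follows that $\mathbb E[\Phi(t);t<\vartheta]\le CL^{-p}$. This proves the first claim.

The process $\Phi(t)+CL^{2-p}(t_1-t)$, stopped at $\vartheta$, is a nonnegative supermartingale. So the second claim fails with probability at most $CL^{d+2-p\eta}$. Choose $p$ large. ∎

**Lemma 2:** $\mathbb E\iint(Lg)^2\le C$.

**Proof:** Let $y\ne j$ and $h>0$. By (8) and (12),
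$$X_y'=(1-h)X_y+hX_j+hX_y(G_j-G_y)X_j+O\big(b|X_j-X_y|+b^2\big).$$
Put $\bar X=(X_y+X_j)/2$ and $\gamma_{yj}=2h\langle\bar X,\bar X(G_j-G_y)\bar X\rangle$. Then $\gamma_{yj}=-\gamma_{jy}=O(1/L)$. Squaring gives
$$q_y'=(1-h)q_y+hq_j-h(1-h)|X_j-X_y|^2+\gamma_{yj}+O\big(b|X_j-X_y|+b^2\big).$$
Since $0<h<1$, Young's inequality yields
$$q_y'\le(1-h)q_y+hq_j+\gamma_{yj}-c|X_j-X_y|^2+Cb^2 .\tag{13}$$
The terms $\gamma_{yj}$ cancel on summation, so
$$\mathcal L\int q\le-c\int(Lg)^2+C\int(Lb)^2 .$$
Integrate up to $\vartheta$ and use Lemma 1. ∎

We must also exclude single units with large values. Let $\alpha(\ell)$ be the measure of the set $\{(x,t):t<\vartheta,\ q>\ell\}$.

**Lemma 3:** *For each $\delta>0$ there is $\alpha_0>0$ such that, for large $L$,*
$$\mathbb P\Big(\alpha(R+\tfrac12)\le\alpha_0\ \text{ and }\ \sup_{t\le\vartheta}\max_yq_y>R+2\Big)\le\delta .$$

**Proof:** Let $w=(q-\ell)_+$ with $R+\frac12\le\ell\le R+1$, and put $\bar w=(1-h)w_y+hw_j$. By (13),
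$$(w_y')^2\le\bar w^2+2\gamma_{yj}\bar w+Cb^2 .$$
Add the same inequality with $y$ and $j$ exchanged. The two increments of $w^2$ sum to at most
$$-2h(1-h)(w_y-w_j)^2+2\gamma_{yj}(1-2h)(w_y-w_j)+Cb^2\le-c(w_y-w_j)^2+Cb^2 .$$
Both increments vanish if $q_y,q_j\le\ell-C/L$.

Let $\nabla$ denote lattice difference quotients. Consider the following processes, stopped at $\vartheta$:
$$Z(t)=\int w(t)^2+c\int_0^t\!\!\int|\nabla w|^2,\qquad J(t)=C\int_0^t\!\!\int(Lb)^2\,1_{\{q>\ell-C/L\}} .$$
We have shown that $Z-J$ is a supermartingale, and it starts at $0$. Stopping when the continuous process $J$ passes $\theta$ gives Lenglart's inequality
$$\mathbb P\big(\sup Z>z,\ J(\vartheta)\le\theta\big)\le\theta/z .\tag{14}$$
With $\chi=1+2/d$, the Gagliardo–Nirenberg inequality, applied to the multilinear interpolation of $w$, gives
$$\iint w^{2\chi}\le C(\sup Z)^\chi .\tag{15}$$

Choose $p$ such that $1+\nu:=\chi(1-2/p)>1$. By Lemma 1, $\iint(Lb)^p$ is bounded by a constant outside an event of probability $\delta/2$. We work outside this event.

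Put $\ell_m=R+1-2^{-m-1}$, and suppose $\alpha(\ell_m)\le\alpha_m$ for a deterministic number $\alpha_m$. Take $\ell=\ell_m+2^{-m-3}$. As long as $2^{-m-3}\ge C/L$, Hölder's inequality gives $J\le C\alpha_m^{1-2/p}$. By (14), outside a further event of probability $\delta2^{-m-2}$,
$$\sup Z\le z_m:=C2^m\alpha_m^{1-2/p}.$$
Then (15) gives
$$\alpha(\ell_{m+1})\le\alpha_{m+1}:=C8^{\chi m}\alpha_m^{1+\nu}.$$

If $\alpha_0$ is small, this recursion implies $\alpha_m\le\exp(-(1+\nu)^m)$. Hence $z_m<1/N$ for some $m=O(\log\log L)$, and the condition $2^{-m-3}\ge C/L$ holds up to that step. But $\sup Z<1/N$ forces $w<1$ at every unit and every time. ∎

## 5. Continuum Limit of the Network

**Lemma 4:** *For each $\delta>0$ there are events $E_L$, of probability at least $1-\delta$ for large $L$, with the following property. Every sequence of sample paths taken from $E_L$, $L\to\infty$, has a subsequence along which $\vartheta\to\vartheta_\infty$ and $1_{\{t<\vartheta\}}X^L\to1_{\{t<\vartheta_\infty\}}X$ in $L^2$. The limit $X$ solves (4) on $[0,\vartheta_\infty]$ with initial value $X_0$.*

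**Proof:** *i) Choice of the events.* Let $\varphi$ be smooth, with values $\varphi_y$ at the cube centers. A trial of $j$ changes $\int\varphi X^L$ by $O(g_j/N)$. By Lemma 2, the martingale part of this quantity has expected quadratic variation $O(1/N)$.

For $r\in\mathbb Z^d$ and $\varphi$ supported in the interior of $\Omega$, the same is true of
$$F=N^{-1}\sum_y\varphi_yT_{y,y+r}B_y .$$
Since $F=O(L^{-1/2})$, we obtain
$$\sup_{t\le\vartheta}\Big|\int_0^t\mathcal LF\Big|\to0\quad\text{in probability.}\tag{16}$$

Take countable dense families of such test functions. By Lemmas 1 and 2 and a diagonal choice, there are events $E_L$ of the required probability on which
$$\iint\big((Lg)^2+(Lb)^6\big)\le C,\tag{17}$$
and on which each of these martingales and each quantity (16) is bounded by a deterministic null sequence. The rest of the proof is deterministic.

*ii) Compactness.* By (10) and (12),
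$$\mathcal L\int\varphi X^L=\Sigma_1+\Sigma_2+O\Big(L^2\!\int gb^2\Big),$$
where
$$\Sigma_1=\frac{L^2}{2DN}\sum_{y,j}h\big[(\varphi_y-\varphi_j)T_{yj}+\varphi_j(T_{yj}+T_{jy})\big],$$
$$\Sigma_2=\frac{L^2}{DN}\sum_{y,j}\varphi_yT_{yj}\Big[h(1-h)\big((1-\kappa)B_j-B_y\big)+h^2\Gamma_{yj}/L\Big].$$
By (17), the time integral of the remainder is $O(1/L)$. From (8),
$$T_{yj}+T_{jy}=X_y(G_j-G_y)(X_j-X_y)-(X_j-X_y)(G_j-G_y)X_y .\tag{18}$$
The whole drift is therefore $O(\int Lg\cdot Lb)$, which is bounded in $L^{3/2}(dt)$.

Along a subsequence, $\vartheta$ converges and all the functions $\int\varphi X^L(t\wedge\vartheta)$ converge uniformly. The limit $X$ is weakly continuous and starts at $X_0$. By (17), a spatial translation by $\xi$ changes $X^L$ by $O(|\xi|+1/L)$ in $L^2(\{t<\vartheta\})$. Spatial mollification therefore upgrades the weak convergence to strong $L^2$ convergence. Also $X\in L^2H^1$ and $GX=I$.

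Set all quantities to zero after $\vartheta$, and whenever an index leaves the lattice. For fixed $s$,
$$LT_{y,y+s}\rightharpoonup s_iT_i\ \text{ weakly in }L^2,\qquad\Gamma_{y,y+s}\to s_l\Gamma_l\ \text{ strongly in }L^2 .$$
Use (18), $\sum_sh(s)s_is_l=2D\delta_{il}$ and $\partial_iX=T_i-X\Gamma_i$. After integration in time, $\Sigma_1$ converges to
$$\int\Big(-\partial_i\varphi\,T_i+\varphi\big[X(\partial_iG)T_i-T_i\Gamma_i\big]\Big).\tag{19}$$

*iii) The correlation term.* The sum $\Sigma_2$ contains products of two factors that converge only weakly. By (17), along a further subsequence,
$$L^2T_{y,y+r}B_y\rightharpoonup W(r)\quad\text{weakly in }L^{3/2}$$
for every $r$. Clearly $W(0)=0$, and telescoping $X_{y+r}-X_y$ gives $\|W(r)\|_{3/2}\le C|r|$. By (9), $L^2T_{y,y+s}B_{y+s}\rightharpoonup-W(-s)$.

Put $P(r)=\rho_{il}(r)T_i\Gamma_l$. Definition (5) gives
$$(\mathcal KW)(0)=\sum_sh(s)(1-h(s))\big[W(s)+(1-\kappa)W(-s)\big].$$
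So, after integration in time, $\Sigma_2$ converges to
$$\frac1D\int\varphi\,\big[P(0)-(\mathcal KW)(0)\big].\tag{20}$$

We identify this expression from (16). Let $z=y+r$, and consider a trial of $j=y+s$, with $a=h(s)$ and $a'=h(s-r)$. For any nearby reference unit $o$, Eqs. (8), (9) and (12) give
$$T_{yz}'=\big[(1-a')T_{oz}+a'T_{oj}\big]-\big[(1-a)T_{oy}+aT_{oj}\big]+O(gb).$$
The main term does not depend on $x$ or $u$. By (10) and (11),
$$\mathbb EB_y'=(1-a)B_y+(1-\kappa)aB_j-a\Gamma_{yj}/L+O(b^2).$$
Multiply these expressions, taking $o=j$ for the term with $B_j$ and $o=y$ for the other two. Subtract $T_{yz}B_y$, multiply by $L^2$ and sum over $s$. The error $O(L^2gb^2)$ is again negligible.

The terms containing $B$ converge to $(\mathcal KW)(r)-(\mathcal KW)(0)$. The remaining terms converge to
$$-\sum_sa\big[(1-a')r_i+a's_i-as_i\big]s_l\,T_i\Gamma_l=-P(r)+P(0),$$
because $\sum_sh(s)s_l=0$. Thus (16) says that, almost everywhere and for every $r$,
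$$(\mathcal KW)(r)-(\mathcal KW)(0)=P(r)-P(0).\tag{21}$$

The killing distribution is $\omega=\kappa\bar h\int_0^\infty e^{t\mathcal K}(0,\cdot)\,dt$, and it has finite moments. For $f$ of at most linear growth, Dynkin's formula gives
$$\sum_r\omega(r)(\mathcal Kf)(r)=-\kappa\bar hf(0).$$
Since $W(0)=0$, averaging (21) against $\omega$ yields
$$P(0)-(\mathcal KW)(0)=\sum_r\omega(r)P(r)=2D(1-\beta)\,T_i\Gamma_i .$$
The last step uses (6) and the lattice symmetry, which makes $\sum_r\omega(r)\rho_{il}(r)$ a multiple of $\delta_{il}$. Adding (19) and (20) now gives the weak form of (4). ∎

**Lemma 5:** *A solution with Lipschitz initial value is continuous, has $\nabla X\in L^p(\Omega\times[0,t_1])$ for all $p<\infty$, and is unique. If it is bounded on $[0,\infty)$, the $L^p$ bounds are uniform over unit time intervals.*

**Proof:** Equation (4) has the form
$$\partial_tX-\Delta X=\partial_iF_i+f,$$
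with $F_i$ bounded and $|f|\le C(1+|\nabla X|)$. Reflection in the faces of $\Omega$ turns it into an equation on a torus.

Apply Duhamel's formula. The initial value contributes a bounded gradient. By the parabolic Calderón–Zygmund estimate [12], the $F_i$ contribute a gradient in every $L^p$. The gradient of the heat kernel is locally in $L^m$ of space-time for $m<(d+2)/(d+1)$. So $f\in L^p$ contributes a gradient for which $1/p$ is lowered by a fixed amount. Finitely many iterations give every $p$, and the same formula then gives continuity. For the uniform bounds, start from the energy estimate obtained by testing with $X$, and use cutoffs in time.

The difference $V$ of two solutions satisfies
$$\frac d{dt}\int|V|^2\le-\int|\nabla V|^2+C\int(1+|\nabla X|)|V|^2 .$$
For $p>\max(d,2)$, the Hölder and Sobolev inequalities give
$$\int|\nabla X||V|^2\le C\|\nabla X\|_p\|V\|_2\|V\|_{H^1}.$$
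Gronwall's inequality now shows $V=0$. ∎

**Proof of Theorem 1:** We first obtain existence from the network itself. Let $X_0$ be any bounded measurable right inverse of $G$, and start the network from its averages over the cubes. Lemmas 1–4 apply, since they did not use the Lipschitz property.

Take $\delta=1/4$ and $t_1=\min(1,\alpha_0)$, with $\alpha_0$ from Lemma 3. Then $\alpha(R+\frac12)\le\alpha_0$ automatically. By Lemmas 1 and 3, $E_L$ contains paths with $\vartheta=t_1$ for all large $L$. Lemma 4 gives a solution on $[0,t_1]$. The time $t_1$ depends on $X_0$ only through a bound for $|X_0|$. We can therefore continue the solution for as long as it stays bounded. Lemma 5 gives uniqueness and continuity.

Now fix any $t_1<t_*$ and any initial states satisfying (3). Choose $R$ so that also $|X|^2\le R$ on $[0,t_1]$. Lemma 4 and uniqueness imply $\iint|X^L-X|^2\to0$ in probability. Hence $\alpha(R+\frac12)\to0$ in probability. By Lemmas 1 and 3, with probability tending to one neither stopping threshold is crossed, so $\vartheta=t_1$. The claims follow from $A_y=X_y(I+B_y)$. ∎

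## 6. Synergies and Divergence due to Network Properties

Let $Q$ be a constant $n\times k$ matrix such that $S=QX$ is invertible. Put $Y=XS^{-1}$. Then
$$QY=I,\qquad GY=S^{-1},\qquad X=Y(GY)^{-1},$$
and $X$ is a synergy exactly when $Y$ is constant.

We have $T_i=\partial_iY\,S+YQT_i$ and $QT_i=\partial_iS+S\Gamma_i$. Subtracting $YQ$ times (4) from (4) gives
$$\partial_tY\,S=\Delta Y\,S+2\,\partial_iY\,(QT_i-\beta S\Gamma_i).$$
Moreover $T_i=(I-XG)\,\partial_iY\,S$, so $QT_i=-SG\,\partial_iY\,S$. Therefore
$$\partial_tY=\Delta Y-2\,\partial_iY\,(GY)^{-1}\big(G\,\partial_iY+\beta(\partial_iG)Y\big).\tag{22}$$
The boundary condition is Neumann, since $\partial_iY=(I-YQ)T_iS^{-1}$. These calculations hold in the weak sense by the chain rule, because $X\in L^\infty\cap L^2H^1$ and $\partial_tX\in L^2(H^1)^*$.

**Proof of Theorem 2:** Let $Q$ be any one value of $G$, and put $\Lambda=\operatorname{Lip}(G)$ and $K_0=\sup|X_0|$. Consider an initial time interval on which $|X|\le K_1$, where $\Lambda K_1\le\eta$ and $\eta$ is small. There $S=I+O(\eta)$, so $|Y|\le2|X|$ and $|X|\le2|Y|$. Also $G\,\partial_iY=(G-Q)\,\partial_iY$.

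For any constant matrix $\bar Y$ with $|\bar Y|\le2K_1$, put $\psi=|Y-\bar Y|^2$. By (22),
$$(\partial_t-\Delta)\psi\le-2|\nabla Y|^2+C\sqrt\psi\,|\nabla Y|\big(\Lambda|\nabla Y|+\eta\big)\le-|\nabla Y|^2+\psi .\tag{23}$$
The last step uses $\Lambda\sqrt\psi\le4\eta$. Since $0<\beta<2$, the required smallness of $\eta$ depends only on the dimensions.

Let $\bar Y(t)$ be the spatial mean of $Y$, and let $V(t)=\int|Y-\bar Y(t)|^2$. By (23) and Poincaré's inequality, $V'\le-(\pi^2-1)V$.

Now compare $\psi$ with the Neumann heat flow. Taking $\bar Y=0$ gives $|Y|\le CK_0$ up to time $1$. Taking $\bar Y=\bar Y(t)$ gives
$$\sup_x|Y(x,t')-\bar Y(t)|\le C\sqrt{V(t)}\le CK_0e^{-4t}\qquad(t+1\le t'\le t+2).\tag{24}$$
These bounds are summable over unit time steps. Hence $|X|\le C_1K_0$ on the whole interval, where $C_1\ge1$ depends only on the dimensions.

Choose $K_1=2C_1K_0$ and $\eta_0=\eta/(2C_1)$. By continuity, $|X|$ never reaches $K_1$, so $t_*=\infty$. By (24), $Y$ converges exponentially to a constant $Y_\infty$. The matrix $GY_\infty=I+O(\eta)$ is invertible, so $X$ freezes. ∎

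**Proof of Theorem 3:** As long as $S=QX>0$, Eq. (22) has the form
$$\partial_tY=\Delta Y+\zeta_i\,\partial_iY,$$
with scalar coefficients $\zeta_i$ that lie in every $L^p$. By the maximum principle, $Y$ stays in the compact convex hull of its initial values. Hence $1/S=GY$ is bounded above, and $S$ remains positive on $[0,t_*)$.

Suppose that $X$ is bounded. Then $t_*=\infty$ and $GY\ge c>0$. By Lemma 5, $\zeta$ is bounded in $L^p$, uniformly over unit time intervals.

We use the Harnack inequality of Aronson and Serrin [13] on the reflected torus. It states that a nonnegative solution of $\partial_tw=\Delta w+\zeta\cdot\nabla w$ on $[t,t+3]$ satisfies
$$\sup w(t+1)\le C\inf w(t+2).$$
Here $C$ depends only on $d$, on $p>d+2$, and on the $L^p$ norm of $\zeta$.

For each component $w$ of $Y$, apply this to $w-\min w(t)$ and to $\max w(t)-w$, and add the results. This gives
$$\operatorname{osc}w(t+2)\le(1-1/C)\operatorname{osc}w(t).$$
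The ranges of $w$ are nested, so $Y$ converges exponentially to a constant $Y_\infty$ with $GY_\infty\ge c$. Thus $X$ freezes. In particular, a bounded solution requires an admissible subspace.

Finally, suppose $G(x)X_0(x')>0$ for all $x,x'$. Then all the $G(x)$ are bounded below by one positive constant on the convex hull above. So $X=Y/(GY)$ is bounded. ∎

**Proof of Theorem 4:** Here $S=H^{-1}$ and $G\,\partial_iY=0$. Equation (22) says that each row of $Y=XH$ solves the linear equation $\partial_tz=\mathcal Az$. Its coefficients are bounded, so $t_*=\infty$.

The operator $\mathcal A$ is a first-order perturbation of the Neumann Laplacian. It has compact resolvent and generates an analytic semigroup. Its exponential growth rate modulo constants is therefore $\lambda$ [14].

Let $\lambda<0$. By parabolic smoothing, $Y-\int Y$ decays exponentially in both $H^1$ and $L^\infty$. Since $|\frac d{dt}\int Y|\le C\|\nabla Y\|_2$, the mean also converges exponentially. The limit satisfies $GY_\infty=H$, so $X$ freezes.

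Let $\lambda>0$. The same estimates bound the growth rate of $Y$ by $\lambda$. This rate is attained unless every row of $Y(0)$ is annihilated by the spectral projection onto the eigenvalues with real part $\lambda$. That condition is affine in $X_0$.

The condition does not hold for all initial values. Indeed, we may add to $Y(0)$ any product $ez$, where $0\ne e\in\ker Q$ and $z$ is an arbitrary Lipschitz row field. Such fields $z$ are dense in $L^2$. ∎

Since $QX=H^{-1}$ does not change in time, the growth lies entirely in the null space.

**Proof of the Corollary:** The matrix $H^{-1}H'$ is constant, with eigenvalues $\pm\mathrm i\Theta$. Diagonalize it and differentiate the eigenvalue equation, which removes the constants. For $f=z'$ we get
$$f''\mp2\mathrm i\beta\Theta f'=\mu f,\qquad f(0)=f(1)=0 .$$
The solutions are $f=e^{\pm\mathrm i\beta\Theta x}\sin m\pi x$, with $\mu=\beta^2\Theta^2-m^2\pi^2$ for $m\ge1$. ∎

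## 7. Conclusion

For a redundant arm, the algorithm of [1] goes on changing its commands after the movements have become accurate. On the scale of $NL^2$ trials this change follows Eq. (4), in which the random order of the trials enters through the coefficient $\beta$. Under the conditions of Theorems 2–4, the solution either settles on $n$ torque patterns shared by all postures or becomes unbounded. Accurate hand movements are therefore no evidence that such a network is stable.

The long-time statements take the limit $L\to\infty$ first. We have not treated the initial phase of large errors, a moving sensory map, or motor noise. For $n\ge2$ and a strongly varying null space, Theorem 1 applies, but the long-time behavior of (4) remains open.

---

1. Ritter H., Schulten K.: Extending Kohonen's Self-Organizing Mapping Algorithm to Learn Ballistic Movements. In Eckmiller R., von der Malsburg C. (eds): Neural Computers, Springer 1988

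2. Bernstein N.: The Co-ordination and Regulation of Movements, Pergamon 1967

3. d'Avella A., Saltiel P., Bizzi E.: Combinations of Muscle Synergies in the Construction of a Natural Motor Behavior. Nature Neurosci. **6**, pp. 300–308 (2003)

4. Martinetz T., Ritter H., Schulten K.: Learning of Visuomotor-Coordination of a Robot Arm with Redundant Degrees of Freedom. In: Parallel Processing in Neural Systems and Computers, North-Holland 1990

5. Ritter H., Martinetz T., Schulten K.: Neural Computation and Self-Organizing Maps, Addison-Wesley 1992

6. Sanger T.D.: Failure of Motor Learning for Large Initial Errors. Neural Comput. **16**, pp. 1873–1886 (2004)

7. Rolf M., Steil J.J.: Explorative Learning of Inverse Models: a Theoretical Perspective. Neurocomputing **131**, pp. 2–14 (2014)

8. Sau F.: Concentration and Local Smoothness of the Averaging Process. arXiv:2311.14176

9. Kipnis C., Landim C.: Scaling Limits of Interacting Particle Systems, Springer 1999

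10. Liggett T.M., Spitzer F.: Ergodic Theorems for Coupled Random Walks and Other Systems with Locally Interacting Components. Z. Wahrsch. verw. Geb. **56**, pp. 443–468 (1981)

11. Hsu E.P., Wang Y., Wang Z.: Stochastic De Giorgi Iteration and Regularity of Stochastic Partial Differential Equations. Ann. Probab. **45** (2017)

12. Ladyženskaja O.A., Solonnikov V.A., Ural'ceva N.N.: Linear and Quasi-linear Equations of Parabolic Type, AMS 1968

13. Aronson D.G., Serrin J.: Local Behavior of Solutions of Quasilinear Parabolic Equations. Arch. Rational Mech. Anal. **25**, pp. 81–122 (1967)

14. Henry D.: Geometric Theory of Semilinear Parabolic Equations, Springer 1981
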